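# Optimal Rates of Propagation of Chaos for Nonlinear Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the optimal exponent of 1-Wasserstein propagation of chaos for McKean-type nonlinear Markov chains on $\mathbb R^d$. If the one-step map on probability measures has Hölder smoothness $s\in[1,2]$ and the $N$ particles have $p$ moments, the worst-case error of a fixed marginal is $N^{-\gamma}$ up to logarithms, where
$$\gamma=\min\{s/2,\ s-s/p,\ s-1+s/d\}.$$
The case $s=1$ is the Lipschitz setting of Vuckovic, whose bound for $q$ particles is $qN^{-1/d}+q^3/N$. There we remove the second term and show that the first is sharp. Every $s>1$ gives a strictly better exponent. The estimates are nonasymptotic, and they are uniform in time for contractive flows. We apply them to Euler–Maruyama schemes with non-pairwise drift and to Feynman–Kac flows with adaptive potentials.

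## 1. Introduction

A nonlinear Markov chain on $\mathbb R^d$ is specified by an initial law $\eta_0$ and by Markov kernels $K_\mu$ indexed by probability measures. It evolves by
$$X_{n+1}\sim K_{\eta_n}(X_n,\cdot),\qquad \eta_n=\mathrm{Law}(X_n),$$
so that $\eta_{n+1}=\Phi[\eta_n]$ with $\Phi[\mu]=\mu K_\mu$. To simulate it, one runs $N$ particles and substitutes their empirical measure for $\eta_n$. Propagation of chaos is the convergence of the law $\eta_n^{N,q}$ of $q$ particles to $\eta_n^{\otimes q}$.

For $d\ge3$, Vuckovic [19, Theorem 2.1] obtains
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\lesssim qN^{-1/d}+q^3/N \tag{1.1}$$
from moment bounds and the $W_1$-Lipschitz continuity of $\Phi$, and asks how the rate can be improved. For sufficiently smooth models, the error for fixed $q$ is known to be of order $1/N$. We determine the exponent at every degree of smoothness between these two cases.

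**Main Result.** We measure smoothness by how nearly $\Phi$ preserves mixtures:
$$W_1\big(\Phi[(1-t)\mu+t\nu],\ (1-t)\Phi[\mu]+t\Phi[\nu]\big)\le\kappa\,t(1-t)\,W_1(\mu,\nu)^s. \tag{1.2}$$
Every Lipschitz map satisfies (1.2) with $s=1$. For $1<s\le 2$, it suffices that $\Phi$ have an $(s-1)$-Hölder first derivative. We assume no noise, no densities and no regularity of the individual kernels.

Suppose that $\Phi$ is Lipschitz and satisfies (1.2), and that the particles have $p$ moments, where $p>1$ and $p\ge s$. Put
$$\beta=\min\{s/2,\ s-s/p\},\qquad \gamma=\min\{s/2,\ s-s/p,\ s-1+s/d\}. \tag{1.3}$$
Theorem 2.1 gives
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\lesssim qN^{-\gamma}+(q-1)(q/N)^\beta\log N,$$
with logarithms in the first term if the minimum defining $\gamma$ is a tie. For $s=1$ the second term is absent. Theorem 2.2 constructs contractive chains whose error is at least $c\min\{1,qN^{-\gamma}\}$ at all times $n\geq1$.

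For $d\ge3$, $p>2$ and fixed $q$, the two theorems give the following.

| Smoothness | Worst-case order of the error |
|---|---|
| $1\le s<\frac{2d}{d+2}$ | $N^{-(s-1)-s/d}$ |
| $s=\frac{2d}{d+2}$ | $N^{-s/2}\log N$ |
| $\frac{2d}{d+2}<s\le2$ | $N^{-s/2}$, up to a factor $\log N$ if $q\ge2$ |

Two standard arguments apply under (1.2). Expanding around the limiting law and then bounding the empirical measure gives $N^{-s/d}$. Replacing one particle at a time gives $N^{-(s-1)}$. Below the threshold $2d/(d+2)$, the true rate is the *product* of these. For example, when $d=4$ and $s=4/3$, (1.1) gives $N^{-1/4}$ and both standard arguments give $N^{-1/3}$, while the optimal rate is $N^{-2/3}\log N$.

The main new ingredient is Proposition 2.1(ii). It bounds the bias of a function of an empirical measure by smoothing the function at all spatial scales simultaneously.

**Applications.** We verify (1.2) for versions of the two models treated in [19]. The first is an Euler–Maruyama scheme whose drift may be nonlinear in the law. The second is a Feynman–Kac flow whose potential may depend on the law. Neither requires a second derivative in the measure.

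### 1.1 Related Work

**Continuous Time.** Coupling methods are presented in [18]. The use of derivatives of the limiting flow was developed by Kolokoltsov [14] and by Mischler, Mouhot and Wennberg [17]. The general estimate [17, Theorem 2.1] still contains the mean distance from the initial empirical measure to its limit. Weak errors of order $1/N$ for smooth data are proved in [4], and uniformly in time in [9].

Lacker [15] obtained the rate $q/N$ for diffusions with pairwise interaction. Arnese and Lacker [1] extended it to general drifts with six bounded derivatives. Their Example 2.10 shows that Lipschitz dependence alone cannot give dimension-free entropy bounds. Our lower bounds share with that example the idea of feeding the sampling error back into the dynamics.

**Discrete Time.** We use Del Moral's decomposition into local sampling errors [6], as does [19]. Sharp estimates for classical Feynman–Kac models are in [6, 7]. Del Moral and Rio [8] study general mean-field models that admit a first-order expansion with a quadratic remainder.

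Hölder conditions on a first derivative, combined with one-particle replacement, appear in the central limit theorems of [10, 13]. The order $1/N$ for one particle at $s=2$ is thus familiar, and we do not improve the results for the smooth models of [1, 7, 15]. To our knowledge, the rates for $1<s<2$ and their optimality are new, even for a function of an i.i.d. sample.

### 1.2 Plan of the Paper

Section 2 proves the upper and lower bounds. Section 3 treats uniformity in time, and Sections 4 and 5 contain the applications. Three auxiliary lemmas are proved in Appendix A.

## 2. Propagation of Chaos

### 2.1 Preliminaries

**Notation.** Throughout, $d\ge2$, $N\ge2$, $1\le s\le2$, $p>1$ and $p\ge s$. Unless stated otherwise, the constants $c,C>0$ depend only on $(s,p,d)$. We write $M_p(\mu)=\int|x|^p\,\mu(dx)$, and $\mathcal P_p$ for the probability measures on $\mathbb R^d$ with $M_p<\infty$. Product spaces carry the Euclidean norm.

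For a signed measure $v$ of mass zero with a finite first moment, put $\|v\|=\sup\{v(f):\mathrm{Lip}(f)\le1\}$. Thus $W_1(\mu,\nu)=\|\mu-\nu\|$. The total mass of $|u|$ is $\|u\|_{TV}$. Integrating one variable at a time gives
$$\|u\otimes v\|=\|v\otimes u\|\le\|u\|_{TV}\|v\|,\qquad \|\mu^{\otimes q}-\nu^{\otimes q}\|\le q\|\mu-\nu\|. \tag{2.1}$$

Let $\Psi$ map $\mathcal P_1$ to $\mathcal P_1$ or to a Euclidean space. We denote its Lipschitz constant by $\tau_1(\Psi)$. We denote by $\kappa_s(\Psi)$ the least $\kappa$ such that
$$\big\|\Psi[(1-t)\mu+t\nu]-(1-t)\Psi[\mu]-t\Psi[\nu]\big\|\le\kappa\,t(1-t)\|\mu-\nu\|^s \tag{2.2}$$
for all $\mu,\nu\in\mathcal P_1$ and $t\in[0,1]$. This is a two-sided form of semiconcavity with a power modulus [3]. The triangle inequality gives $\kappa_1\le2\tau_1$.

With $\beta,\gamma$ as in (1.3), the rate function is
$$\mathcal R_s(N)=N^{-\gamma}(\log N)^{\iota},$$
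where $\iota+1$ is the number of entries attaining the minimum that defines $\gamma$. In particular, $\mathcal R_1(N)=N^{-1/d}$ if $d\ge3$ and $p>d/(d-1)$.

**Basic Constructions.** Let $K^{(n)}_\mu(x,\cdot)$ be Markov kernels, measurable in $(\mu,x)$, such that $\Phi_n[\mu]=\mu K^{(n)}_\mu$ maps $\mathcal P_1$ to itself. Put $\Phi_{k,n}=\Phi_n\circ\dots\circ\Phi_{k+1}$, with $\Phi_{n,n}$ the identity, and $\eta_n=\Phi_{0,n}[\eta_0]$.

The particles $X_0^1,\dots,X_0^N$ are i.i.d. with law $\eta_0$. Given the past $\mathcal F_{k-1}$, they move independently according to
$$X_k^i\sim K^{(k)}_{\eta^N_{k-1}}(X^i_{k-1},\cdot),\qquad \eta^N_{k-1}=\frac1N\sum_{i=1}^N\delta_{X^i_{k-1}}.$$
They are exchangeable, and $\eta_n^{N,q}=\mathrm{Law}(X_n^1,\dots,X_n^q)$.

The average of their conditional laws at time $k$ is $\bar\eta_k=\Phi_k[\eta^N_{k-1}]$. With $\bar\eta_0=\eta_0$ and $\mathcal F_{-1}$ trivial, we have $\mathbb EM_p(\bar\eta_k)=\mathbb E|X_k^1|^p$ and
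$$\eta_n^N-\eta_n=\sum_{k=0}^n\big(\Phi_{k,n}[\eta_k^N]-\Phi_{k,n}[\bar\eta_k]\big). \tag{2.3}$$

The argument in [19] treats the particles as conditionally i.i.d. Their conditional laws generally differ, however, because the kernel depends on $x$. We therefore work with independent variables having arbitrary laws.

### 2.2 Main Result

**Assumption 2.1.** For $1\le k\le n$, both $\tau_1(\Phi_k)$ and $\kappa_s(\Phi_k)$ are finite. For $0\le k\le n$, there are $m_k\in(0,\infty)$ with $\mathbb E|X_k^1|^p\le m_k^p$.

For $s=1$ these are the hypotheses of [19, Theorem 2.1]. Our bounds involve
$$S_n=\sum_{k=0}^n\tau_1(\Phi_{k,n})\,m_k,\qquad H_n=\sum_{k=0}^n\kappa_s(\Phi_{k,n})\,m_k^s.$$
The first sum is the one in [19]. The second is finite because
$$\kappa_s(\Phi_{k,n})\le\sum_{j=k+1}^n\tau_1(\Phi_{j,n})\,\kappa_s(\Phi_j)\,\tau_1(\Phi_{k,j-1})^s. \tag{2.4}$$
To see (2.4), apply (2.2) for $\Phi_j$ to the consecutive differences of the sequence $\Phi_{j,n}\big[(1-t)\Phi_{k,j}[\mu]+t\Phi_{k,j}[\nu]\big]$, $k\le j\le n$.

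We need two lemmas, both proved in Appendix A.

**Lemma 2.1 (First-order expansion).** *Let $s>1$, and let $F:\mathcal P_1\to\mathbb R$ be Lipschitz with $\kappa_s(F)\le\kappa<\infty$. There are $\tau_1(F)$-Lipschitz functions $\varphi_\mu$, jointly measurable in $(\mu,x)$ and vanishing at $0$, such that*
$$|F(\nu)-F(\mu)-(\nu-\mu)(\varphi_\mu)|\le\kappa\|\nu-\mu\|^s. \tag{2.5}$$
*Whenever $\mu$, $\mu'$ and $\mu+v$ belong to $\mathcal P_1$,*
$$|v(\varphi_\mu-\varphi_{\mu'})|\le3\kappa\big(\|v\|^s+\|\mu-\mu'\|^s\big). \tag{2.6}$$

Let $\mathcal D_j$ be the partition of $[0,1)$ into $2^j$ equal intervals. The next lemma is a nested version of equal-weight quantization; compare [5].

**Lemma 2.2 (Parametrization).** *Every $\mu\in\mathcal P_p$ is the image of Lebesgue measure under a Borel map $T:[0,1)\to\mathbb R^d$ such that, for all $j\ge0$,*
$$A_j:=2^j\sum_{I\in\mathcal D_j}\iint_{I\times I}|T(u)-T(u')|^s\,du\,du'\le CM_p(\mu)^{s/p}(1+j)^\chi\,2^{-j\min\{s/d,\,1-s/p\}}.$$
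*Here $\chi=1$ if $s/d=1-s/p$, and $\chi=0$ otherwise.*

**A Quantitative Bias Estimate.** In the next two propositions, $X_1,\dots,X_N$ are independent with laws $\mu_1,\dots,\mu_N$, and
$$\mu^N=\frac1N\sum_i\delta_{X_i},\qquad \bar\mu=\frac1N\sum_i\mu_i\in\mathcal P_p.$$
Part (i) below extends the familiar i.i.d. estimate of [11] to this setting.

**Proposition 2.1.**

*(i) We have $\mathbb E\|\mu^N-\bar\mu\|\le CM_p(\bar\mu)^{1/p}\,\mathcal R_1(N)$.*

*(ii) If $s>1$ and $\Psi:\mathcal P_1\to\mathcal P_1$ is Lipschitz with $\kappa_s(\Psi)<\infty$, then*
$$\big\|\mathbb E\Psi[\mu^N]-\Psi[\bar\mu]\big\|\le C\kappa_s(\Psi)\,M_p(\bar\mu)^{s/p}\,\mathcal R_s(N).$$

*Proof.* **Step 1: decomposition into scales.** Apply Lemma 2.2 to $\bar\mu$ and put $J=\lfloor\log_2N\rfloor$. Considering the three possible signs of $1-s/2-\min\{s/d,1-s/p\}$, we find
$$\Sigma:=N^{-s/2}\sum_{j=0}^J2^{j(1-s/2)}A_j\le CM_p(\bar\mu)^{s/p}\,\mathcal R_s(N). \tag{2.7}$$

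We may assume that $X_i=T(U_i)$, where the $U_i$ are independent with densities $(d\mu_i/d\bar\mu)\circ T$. The average of their laws is Lebesgue measure.

For a dyadic interval $I$, let $\pi_I$ be the image under $T$ of the uniform law on $I$. Then $\sum_{I\in\mathcal D_j}\pi_I=2^j\bar\mu$. If $I$ has halves $I'$ and $I''$, put
$$e_I=\tfrac12(\pi_{I'}-\pi_{I''}),\qquad \epsilon_I=\mathbf 1_{I'}-\mathbf 1_{I''}.$$
For $u\in I\in\mathcal D_j$, write $\pi_j(u)=\pi_I$ and $\omega_j(u)=\|\delta_{T(u)}-\pi_I\|=\int|y-T(u)|\,\pi_I(dy)$. We have
$$\pi_0(u)=\bar\mu,\qquad \pi_{j+1}(u)-\pi_j(u)=\epsilon_I(u)e_I,\qquad |e_I|\le\pi_I.$$
These facts and Jensen's inequality give
$$\|e_I\|\le\omega_j(u),\qquad \omega_{j+1}(u)\le2\omega_j(u),\qquad \int_0^1\omega_j^s\le A_j,\qquad \sum_{I\in\mathcal D_j}\|e_I\|^s\le2^jA_j. \tag{2.8}$$

To prove (i), take $s=1$ and write
$$\mu^N-\bar\mu=\sum_{j<J}\sum_{I\in\mathcal D_j}\Big(\frac1N\sum_i\epsilon_I(U_i)\Big)e_I+\frac1N\sum_i\big(\delta_{X_i}-\pi_J(U_i)\big).$$
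The coefficient of $e_I$ has mean zero and variance at most $(2^jN)^{-1}$. By (2.8), the expected norm is at most $C\Sigma$.

**Step 2: interpolation with a random measure.** Now let $s>1$ and $\kappa=\kappa_s(\Psi)$. Fix a 1-Lipschitz function $f$ and apply Lemma 2.1 to $F(\mu)=\Psi[\mu](f)$. We must show that $|\mathbb EF(\mu^N)-F(\bar\mu)|\le C\kappa\Sigma$.

Let the variables $\xi_I$ be uniform on $[-1,1]$, independent of each other and of the $U_i$. Set
$$\sigma_j=\tfrac18(2^jN)^{-1/2},\qquad \zeta=\sum_{j=0}^J\sum_{I\in\mathcal D_j}\sigma_j\xi_Ie_I.$$
For all values of the $\xi_I$ in $[-1,1]$, we have $|\zeta|\le\sum_{j\le J}2^j\sigma_j\,\bar\mu\le\bar\mu/2$. So $\bar\mu+\zeta$ is a probability measure dominating $\bar\mu/2$.

Add the terms of $\zeta$ to $\bar\mu$ one at a time and use (2.5). Each linear term has mean zero, so
$$|\mathbb EF(\bar\mu+\zeta)-F(\bar\mu)|\le\kappa\sum_{j\le J}\sum_{I\in\mathcal D_j}\sigma_j^s\|e_I\|^s\le\kappa\Sigma. \tag{2.9}$$

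For $t\in(0,1)$, put $\theta=1-t$ and $\nu_t=t\mu^N+\theta(\bar\mu+\zeta)$. By (2.5),
$$F(\mu^N)-F(\bar\mu+\zeta)=\int_0^1(\mu^N-\bar\mu-\zeta)(\varphi_{\nu_t})\,dt. \tag{2.10}$$
Consider one term $v=\theta\sigma_j\xi_Ie_I$. The measure $\nu_t-v$ is independent of $\xi_I$, so $\mathbb E\,v(\varphi_{\nu_t-v})=0$. Two applications of (2.5) give $|v(\varphi_{\nu_t}-\varphi_{\nu_t-v})|\le2\kappa\|v\|^s$. Summing over the terms and dividing by $\theta$, we obtain
$$|\mathbb E\,\zeta(\varphi_{\nu_t})|\le2\kappa\Sigma. \tag{2.11}$$
It remains to prove that
$$|\mathbb E\,(\mu^N-\bar\mu)(\varphi_{\nu_t})|\le C\kappa\,\theta^{s-2}\,\Sigma. \tag{2.12}$$
Indeed, $\theta^{s-2}$ is integrable for $s>1$, so (2.7) and (2.9)–(2.12) then give (ii).

**Step 3: the smoothing effect of $\zeta$.** Fix $t$. For a nonnegative measure $\lambda$ of mass $t$ with a finite first moment, define
$$\psi_\lambda=\mathbb E_\zeta\,\varphi_{\lambda+\theta(\bar\mu+\zeta)}.$$
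Fix $j\le J$ and put $r=\theta\sigma_j$. Let $v,w$ be signed measures of mass zero, with finite first moments, such that $v,w\ge-2^{j+1}\bar\mu$. Put
$$\Lambda=12\kappa\,r^{s-1}\big(\|v\|^s+\|w\|^s\big).$$
We claim that if $h>0$ and $\lambda+hw\ge0$, then
$$|v(\psi_{\lambda+hw}-\psi_\lambda)|\le\begin{cases}(h/r+1)\Lambda&\text{in all cases},\\ (h/r)\Lambda&\text{if $v$ or $w$ equals $\pm e_I$ for some }I\in\mathcal D_j.\end{cases} \tag{2.13}$$

Let $\nu,\nu'\in\mathcal P_1$ with $\nu\ge\theta\bar\mu/2$. Since $2^{j+1}r\le\theta/4$, we have $\nu+rv\in\mathcal P_1$. Applying (2.6) to $rv$ gives
$$|v(\varphi_\nu-\varphi_{\nu'})|\le\Lambda\qquad\text{whenever }\|\nu-\nu'\|\le2r\|w\|. \tag{2.14}$$
The same holds with $v$ and $w$ exchanged. Dividing the segment from $\lambda$ to $\lambda+hw$ into $\lceil h/r\rceil$ equal pieces proves the first line of (2.13).

For the second line, let $\nu$ be $\lambda+\theta(\bar\mu+\zeta)$ with $\xi_I$ set to zero. Suppose first that $w=\pm e_I$, and put $a(z)=v(\varphi_{\nu+zw})$. Integrating out $\xi_I$ gives
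$$v(\psi_{\lambda+hw}-\psi_\lambda)=\frac1{2r}\mathbb E_\zeta\int_{-r}^r\big(a(z+h)-a(z)\big)\,dz=\frac1{2r}\mathbb E_\zeta\int_0^h\big(a(z+r)-a(z-r)\big)\,dz.$$
If instead $v=\pm e_I$, integrating out $\xi_I$ gives
$$\begin{aligned}v(\psi_{\lambda+hw}-\psi_\lambda)&=\frac1{2r}\mathbb E_\zeta\big[F(\nu+hw+rv)-F(\nu+hw-rv)-F(\nu+rv)+F(\nu-rv)\big]\\&=\frac1{2r}\mathbb E_\zeta\int_0^hw\big(\varphi_{\nu+zw+rv}-\varphi_{\nu+zw-rv}\big)\,dz.\end{aligned}$$
In both cases, every measure at which $\varphi$ is evaluated dominates $\theta\bar\mu/2$. So (2.14), or its exchanged version, bounds the last integrand by $\Lambda$. This proves (2.13).

**Step 4: one particle and one scale at a time.** Fix $i$, and put $h=t/N$ and $\lambda_i=h\sum_{l\ne i}\delta_{X_l}$. For $\pi\in\mathcal P_1$, abbreviate $\psi[\pi]=\psi_{\lambda_i+h\pi}$. Define
$$\Delta^i_j(u,u')=\big(\delta_{T(u')}-\pi_j(u')\big)\big(\psi[\delta_{T(u)}]-\psi[\pi_j(u)]\big).$$
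Let $U_i'$ be an independent copy of $U_i$. The function $\psi[\bar\mu]$ is independent of $(U_i,U_i')$, so
$$\mathbb E\,(\mu^N-\bar\mu)(\varphi_{\nu_t})=\frac1N\sum_i\mathbb E\big[\Delta_0^i(U_i,U_i)-\Delta_0^i(U_i,U_i')\big]. \tag{2.15}$$
For $j<J$,
$$\begin{aligned}\Delta^i_j-\Delta^i_{j+1}={}&\big(\delta_{T(u')}-\pi_j(u')\big)\big(\psi[\pi_{j+1}(u)]-\psi[\pi_j(u)]\big)\\&+\big(\pi_{j+1}(u')-\pi_j(u')\big)\big(\psi[\delta_{T(u)}]-\psi[\pi_{j+1}(u)]\big).\end{aligned}$$
The second line of (2.13) applies to both terms: in the first $w$ has the form $\pm e_I$, and in the second $v$ does. The first line of (2.13) applies to $\Delta_J^i$. There $r\le\sigma_J\le1/N$, so $h/r+1\le2/(Nr)$. Together with (2.8), these bounds give
$$|\Delta_0^i(u,u')|\le\frac{C\kappa}N\sum_{j=0}^J(\theta\sigma_j)^{s-2}\big(\omega_j(u)^s+\omega_j(u')^s\big).$$
Insert this in (2.15). Since $\frac1N\sum_i\mathbb E\,\omega_j(U_i)^s\le A_j$ and $\sigma_j^{s-2}/N\le CN^{-s/2}2^{j(1-s/2)}$, we obtain (2.12). ∎

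**A Correlation Estimate.** Tensor powers do not preserve (2.2) when $s>1$, so blocks of particles need a second argument. We combine (2.2) with Pinsker's inequality and the chain rule for mutual information. These two tools are used together in a similar way in information-theoretic de Finetti theorems; see [2].

Put $\rho=\min\{p,2\}$, so that $\beta=s-s/\rho$. Let $\ell=1$ if $s<2$, and $\ell=\log N$ if $s=2$.

**Proposition 2.2.** *Let $s>1$. Let $\Psi:\mathcal P_1\to\mathcal P_1$ have finite constants $\tau=\tau_1(\Psi)$ and $\kappa=\kappa_s(\Psi)$, and suppose that its values are carried by a fixed countable set. Put $\nu=\Psi[\mu^N]$, and suppose that $\mathbb E\nu$ has finite Shannon entropy $\mathcal H$. For $2\le q\le N$,*
$$\big\|\mathbb E[\nu^{\otimes q}]-(\mathbb E\nu)^{\otimes q}\big\|\le C\tau M_1(\bar\mu)\frac{q^2}N+C\kappa\,\ell\,M_\rho(\bar\mu)^{s/\rho}(1+\mathcal H)^{1-s/\rho}\,q\Big(\frac qN\Big)^\beta.$$

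*Proof.* By telescoping and (2.1), the left side is at most
$$\sum_{a=1}^{q-1}\big\|\mathbb E[\nu^{\otimes(a+1)}]-\mathbb E[\nu^{\otimes a}]\otimes\mathbb E\nu\big\|.$$
Fix $a$ and put $\mathcal G_i=\sigma(X_1,\dots,X_i)$. Let $P_i$ and $D_i$ be the increments of the martingales $\mathbb E[\nu^{\otimes a}\mid\mathcal G_i]$ and $\mathbb E[\nu\mid\mathcal G_i]$. By orthogonality of increments, the $a$-th summand equals $\|\sum_i\mathbb E[P_i\otimes D_i]\|$.

**Step 1: approximating the increments.** Fix $i$. Let $\nu'$ be obtained from $\nu$ by replacing $X_i$ with an independent copy $X_i'$. Then
$$D_i=\mathbb E[\nu-\nu'\mid\mathcal G_i],\qquad P_i=\sum_{b=1}^a\mathbb E\big[\nu^{\otimes(b-1)}\otimes(\nu-\nu')\otimes\nu'^{\otimes(a-b)}\mid\mathcal G_i\big].$$
Let $\mu_{(i)}$ be the empirical measure of the other $N-1$ points. For integers $k\geq 0$ with $2^k\le N$, put
$$w^k=\frac{2^k}N\Big(\Psi\big[(1-2^{-k})\mu_{(i)}+2^{-k}\delta_{X_i}\big]-\Psi\big[(1-2^{-k})\mu_{(i)}+2^{-k}\delta_{X_i'}\big]\Big).$$
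Define $D^k$ and $P^k$ by substituting $w^k$ for $\nu-\nu'$ in the formulas for $D_i$ and $P_i$. Set
$$\Omega_i=\mathbb E\big[\|\delta_{X_i}-\mu_{(i)}\|^s+\|\delta_{X_i'}-\mu_{(i)}\|^s\mid\mathcal G_i\big].$$
Apply (2.2) with $t=2^k/N$ to the segments from $\mu_{(i)}$ to the two arguments of $\Psi$ in $w^k$. With (2.1), this gives
$$\|D^k\|_{TV}\le\frac{2^{k+1}}N,\qquad \|D_i-D^k\|\le\frac{\kappa\,\Omega_i}{N}\,2^{-k(s-1)}.$$
The same bounds, multiplied by $a$, hold for $P^k$ and $P_i-P^k$. Also $\|D^0\|\le\frac\tau N\,\mathbb E[|X_i-X_i'|\mid\mathcal G_i]$.

Let $k_*$ be the largest integer with $2^{k_*}\le\max\{1,N\|P_i\|_{TV}/(2a)\}$, and put $Z_i=a/N+\|P_i\|_{TV}\le3$. Then
$$2^{k_*}\le N,\qquad 2^{k_*}\le NZ_i/a,\qquad \|P_i\|_{TV}\le4a2^{k_*}/N.$$
Write
$$\begin{aligned}P_i\otimes D_i={}&P^0\otimes D^0+\sum_{k<k_*}\big[(P^{k+1}-P^k)\otimes D^{k+1}+P^k\otimes(D^{k+1}-D^k)\big]\\&+(P_i-P^{k_*})\otimes D^{k_*}+P_i\otimes(D_i-D^{k_*}).\end{aligned}$$
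Use (2.1), measuring $D^0$ and each difference in $\|\cdot\|$, and the other factor in total variation. We get
$$\|P_i\otimes D_i\|\le\frac{2a\tau}{N^2}\,\mathbb E[|X_i-X_i'|\mid\mathcal G_i]+\frac{Ca\kappa\,\Omega_i}{N^2}\sum_{k=0}^{k_*}2^{k(2-s)}.$$
Consequently
$$\sum_i\mathbb E\|P_i\otimes D_i\|\le\frac{4a\tau}NM_1(\bar\mu)+C\kappa\,\ell\Big(\frac aN\Big)^{s-1}\frac1N\sum_i\mathbb E\big[\Omega_iZ_i^{2-s}\big]. \tag{2.16}$$

**Step 2: the information bound.** Let $Y$ have conditional law $\nu^{\otimes a}$ given $X_1,\dots,X_N$. Its entropy is at most $a\mathcal H$. Pinsker's inequality and the chain rule give
$$\sum_i\mathbb E\|P_i\|_{TV}^2\le2\sum_iI(Y;X_i\mid X_1,\dots,X_{i-1})\le2a\mathcal H.$$
Hence $\frac1N\sum_i\mathbb EZ_i^2\le Ca(1+\mathcal H)/N$.

Since $\|\delta_x-\mu_{(i)}\|\le|x|+2M_1(\mu^N)$, Jensen's inequality gives $\frac1N\sum_i\mathbb E\,\Omega_i^{\rho/s}\le CM_\rho(\bar\mu)$. Since $\rho\le2$ and $Z_i\le3$, we also have $Z_i^{2-s}\le C(Z_i^2)^{1-s/\rho}$. By Hölder's inequality,
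$$\frac1N\sum_i\mathbb E\big[\Omega_iZ_i^{2-s}\big]\le CM_\rho(\bar\mu)^{s/\rho}\Big(\frac{a(1+\mathcal H)}N\Big)^{1-s/\rho}.$$
Insert this in (2.16) and sum over $a<q$. ∎

**Propagation of Chaos.** The last ingredient compares sampling with and without replacement. Its proof is in Appendix A.

**Lemma 2.3 (Tensorization).** *For $1\le q\le N$,*
$$\big\|\eta_n^{N,q}-\mathbb E[(\eta_n^N)^{\otimes q}]\big\|\le m_n\min\big\{q(q-1)/N,\ Cq\,\mathcal R_1(N)\big\}.$$

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, and let $1\le q\le N$.*

*(i) If $s=1$, then*
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\le CS_n\,q\,\mathcal R_1(N).$$

*(ii) If $1<s\le2$, then*
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\le CH_n\,q\,\mathcal R_s(N)+C(S_n+H_n)(q-1)\Big(\frac qN\Big)^\beta\log N.$$

*The constant $C$ depends only on $(s,p,d)$.*

*Proof.* (i) Apply Proposition 2.1(i), conditionally on $\mathcal F_{k-1}$, to each term of (2.3). Jensen's inequality gives $\mathbb E\|\eta_n^N-\eta_n\|\le CS_n\mathcal R_1(N)$. Conclude by (2.1) and Lemma 2.3.

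(ii) For $q=1$ we have $\eta_n^{N,1}=\mathbb E\eta_n^N$. Take expectations in (2.3), and apply Proposition 2.1(ii) conditionally. Since $s\le p$, we have $\mathbb E[M_p(\bar\eta_k)^{s/p}]\le m_k^s$, and the result follows.

For $q\ge2$, we first round to a lattice of mesh $\varepsilon=S_n/N$. Let $Q(x,\cdot)$ be the law of $\varepsilon\lfloor x/\varepsilon+U\rfloor$, where $U$ is uniform on $[0,1)^d$ and the floor is taken coordinatewise. This moves each point by at most $\sqrt d\,\varepsilon$. For real $y,y'$ we have $\mathbb E\big|\lfloor y+U_1\rfloor-\lfloor y'+U_1\rfloor\big|=|y-y'|$, and therefore $\|vQ\|\le\sqrt d\,\|v\|$.

Put $\Psi_k[\mu]=\Phi_{k,n}[\mu]Q$. Its constants $\tau_1$ and $\kappa_s$ are at most $\sqrt d$ times those of $\Phi_{k,n}$. Telescoping as in (2.3), and using Lemma 2.3 and $m_n\le S_n$, we obtain
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\le CS_n\frac{q^2}N+\sum_{k=0}^n\mathbb E\,\Big\|\mathbb E\big[\Psi_k[\eta_k^N]^{\otimes q}\mid\mathcal F_{k-1}\big]-\Psi_k[\bar\eta_k]^{\otimes q}\Big\|. \tag{2.17}$$

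Let $\mathcal H_k$ be the entropy of $\mathbb E[\Psi_k[\eta_k^N]\mid\mathcal F_{k-1}]$. To bound it, note that
$$\mathbb E\big\|\Phi_{k,n}[\eta_k^N]-\eta_n^N\big\|\le\sum_{l=k+1}^n\tau_1(\Phi_{l,n})\,\mathbb E\|\eta_l^N-\bar\eta_l\|\le2S_n.$$
So $\mathbb E\Psi_k[\eta_k^N]$ is a law on $\varepsilon\mathbb Z^d$ with first moment at most $(3+\sqrt d)N\varepsilon$. Apply Gibbs' inequality with reference weights proportional to $e^{-|x|/(N\varepsilon)}$. By concavity of entropy,
$$\mathbb E\mathcal H_k\le3+\sqrt d+\log\sum_{z\in\mathbb Z^d}e^{-|z|/N}\le C\log N.$$

In the $k$-th term of (2.17), insert the $q$-th tensor power of $\mathbb E[\Psi_k[\eta_k^N]\mid\mathcal F_{k-1}]$. Bound one difference by Proposition 2.2, and the other by (2.1) and Proposition 2.1(ii). After Hölder's inequality, the $k$-th term is at most
$$C\tau_1(\Phi_{k,n})\,m_k\frac{q^2}N+C\kappa_s(\Phi_{k,n})\,m_k^s\,q\Big[\mathcal R_s(N)+\ell\,(\log N)^{1-s/\rho}\Big(\frac qN\Big)^\beta\Big].$$
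We have $\ell(\log N)^{1-s/\rho}\le C\log N$, because $\rho=2$ when $s=2$. Sum over $k$, and use $q\le2(q-1)$ and $\beta\le1$. ∎

### 2.3 Sharpness and Rates

Proposition 2.3 of [19] gives a lower bound for the empirical measure and leaves open the possibility that the marginals converge faster. The next theorem bounds the marginals themselves.

**Theorem 2.2.** *For every $N\ge2$ there is a time-homogeneous chain with $\tau_1(\Phi)\le\frac12$ and $\kappa_s(\Phi)\le1$, satisfying Assumption 2.1 with $m_k=\sqrt d$ for all $k$, such that*
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\ge c\min\{1,\,qN^{-\gamma}\}\qquad(n\ge1,\ 1\le q\le N).$$
*If $d\ge3$, $p>2$ and $s=2d/(d+2)$, then $N^{-\gamma}$ can be replaced by $N^{-\gamma}\log N$.*

*Proof.* **Step 1: test functions.** Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and put $x_*=-\mathbf e_2$. We choose a law $\eta_0$ on $\{x_2\ge0\}$, an index set $\mathcal J$, numbers $\sigma_j>0$, and finite families $\mathcal T_j$ of 1-Lipschitz functions. Within each family, the sets $\{g\ne0\}$ will be disjoint. Each $g\in\mathcal T_j$ will satisfy
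$$\eta_0(g)=g(x_*)=0,\qquad \eta_0(g^2)=N\sigma_j^2,\qquad |g|\le CN\sigma_j\quad\eta_0\text{-a.e.} \tag{2.18}$$
Put $B=\sum_{j\in\mathcal J}|\mathcal T_j|\,\sigma_j^s$. We use two constructions.

(a) Let $\eta_0$ be uniform on $[0,1]^d$. Fix a nonzero 1-Lipschitz function $g_0$ supported in this cube, with integral zero. For $0\le j\le j_*:=\lfloor d^{-1}\log_2N\rfloor$, let
$$\mathcal T_j=\big\{x\mapsto 2^{-j}g_0(2^jx-z):z\in\{0,\dots,2^j-1\}^d\big\}.$$
Then (2.18) holds with $\sigma_j=\eta_0(g_0^2)^{1/2}\,2^{-j(1+d/2)}N^{-1/2}$. There are three useful choices of $\mathcal J$:

- $\mathcal J=\{0\}$ gives $B\asymp N^{-s/2}$.
- $\mathcal J=\{j_*\}$ gives $B\asymp N^{1-s-s/d}$.
- $\mathcal J=\{0,\dots,j_*\}$, used only when $s=2d/(d+2)$ and $d\ge3$, gives $B\asymp N^{-s/2}\log N$.

(b) Let $\eta_0$ give mass $1/(2N)$ to each of $\pm N^{1/p}\mathbf e_1$, and the remaining mass to $0$. Take the single function $g(x)=x_1$, with $\sigma_0=N^{1/p-1}$. Then $B=N^{-(s-s/p)}$.

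In every case $M_p(\eta_0)\le d^{p/2}$ and $B\le C$. It suffices to prove the lower bound $c\min\{1,qB\}$.

**Step 2: the chain.** With $\phi(z)=z^2/(1+z^2)$, define
$$F(\mu)=\sum_{j\in\mathcal J}\sum_{g\in\mathcal T_j}\sigma_j^s\,\phi\big(\mu(g)/\sigma_j\big).$$
Then $0\le F\le B$ and $F(\eta_0)=0$. Any sum $\sum_{g\in\mathcal T_j}\pm g$ is 2-Lipschitz, so $\sum_{g\in\mathcal T_j}|v(g)|\le2\|v\|$.

Since $\phi'$ and $\phi''$ are bounded, $\tau_1(F)\le C\sum_j\sigma_j^{s-1}\le C$. For the same reason, writing $W=\|\mu-\nu\|$, the left side of (2.2) for $F$ is at most
$$Ct(1-t)\sum_{j\in\mathcal J}\min\{\sigma_j^{s-2}W^2,\ \sigma_j^{s-1}W\}\le Ct(1-t)W^s.$$
The last inequality is immediate for a single index. With several indices we have $1<s<2$, and the terms decay geometrically on both sides of $\sigma_j=W$.

Define
$$K_\mu(x,\cdot)=\Phi[\mu]=(1-c_0F(\mu))\,\eta_0+c_0F(\mu)\,\delta_{x_*}.$$
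Choose $c_0=c_0(s,p,d)>0$ so small that $c_0B\le\frac12$, $\tau_1(\Phi)\le\frac12$ and $\kappa_s(\Phi)\le1$. The moment bound holds, and $\eta_n=\eta_0$ for all $n$.

**Step 3: the error.** Given $\mathcal F_{n-2}$, the particles at time $n-1$ are i.i.d. with law $(1-\varepsilon)\eta_0+\varepsilon\delta_{x_*}$ for some $\varepsilon\le\frac12$. By (2.18), the variable $Z=\eta^N_{n-1}(g)/\sigma_j$ satisfies $\frac12\le\mathbb EZ^2\le1$ and $\mathbb EZ^4\le C$. The Cauchy–Schwarz inequality gives
$$\mathbb E\phi(Z)\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[Z^2(1+Z^2)]}\ge c.$$
Hence $\mathbb EF(\eta^N_{n-1})\ge cB$.

The function $\max_{i\le q}(-x_2^i)_+$ is 1-Lipschitz and vanishes $\eta_0^{\otimes q}$-almost everywhere. Testing against it, and using the concavity of $z\mapsto1-(1-c_0z)^q$ on $[0,B]$, we get
$$\begin{aligned}W_1(\eta_n^{N,q},\eta_n^{\otimes q})&\ge\mathbb E\big[1-(1-c_0F(\eta^N_{n-1}))^q\big]\\&\ge\frac{\mathbb EF(\eta^N_{n-1})}B\big(1-(1-c_0B)^q\big)\ge c\min\{1,qB\}.\qquad∎\end{aligned}$$

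By (2.4), these chains have $S_n+H_n\le C$. So the exponent $\gamma$ is optimal for every admissible $(s,p,d)$.

If $\gamma<\beta$, the two theorems match up to constants in both $q$ and $N$ throughout $q\le N^a$, for any fixed $a<\min\{\gamma,1-\gamma/\beta\}$. If $\gamma=\beta$, logarithmic gaps can remain for $q\ge2$ or at ties. We do not claim that the dependence on $q$ of the second term in Theorem 2.1(ii) is optimal.

**Remark 2.1.** Taking $s=1$ shows that the rate in (1.1) fails for $1<p<d/(d-1)$. For $p>d/(d-1)$, Theorem 2.1(i) gives (1.1) without the term $q^3/N$. In [19, Theorem 2.2], removing that term requires a joint Lipschitz condition on $(x,\mu)\mapsto K_\mu(x,\cdot)$.

## 3. Uniform Propagation of Chaos

Contractivity of the limiting flow makes the bounds uniform in time. No smallness of $\kappa_s$ is needed.

**Corollary 3.1.** *Suppose that, for all indices,*
$$\tau_1(\Phi_{k,n})\le A\alpha^{n-k},\qquad \kappa_s(\Phi_n)\le\kappa,\qquad \mathbb E|X_n^1|^p\le m^p,$$
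*where $0<\alpha<1$ and $m>0$. Then the bounds of Theorem 2.1 hold for all $n$, with $S_n$ and $H_n$ replaced by*
$$\frac{Am}{1-\alpha}\qquad\text{and}\qquad\frac{A^{1+s}\kappa\,m^s}{(1-\alpha)^2}.$$

*Proof.* By (2.4), $\kappa_s(\Phi_{k,n})\le A^{1+s}\kappa\,(n-k)\alpha^{n-k-1}$. Sum this bound and the bound on $\tau_1$ over $k$. ∎

The prefactor $A$ allows contraction in any metric bi-Lipschitz equivalent to $W_1$, including the modified distances of [19, Section 3.1]. The chains of Theorem 2.2 satisfy these hypotheses, so the exponent remains optimal.

## 4. Euler–Maruyama Scheme for McKean–Vlasov SDEs

In this section and the next, $s>1$ and constants may depend on the model. For a fixed step $\delta>0$, consider
$$K_\mu(x,\cdot)=\mathcal N\big(\Theta_\mu(x),2\delta I_d\big),\qquad \Theta_\mu(x)=x+\delta\,b(x,\mu).$$

Call a function $h(x,\mu)=h_\mu(x)$, with values in a Euclidean space, *$s$-regular with constant $L$* if
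$$|h_\mu(x)-h_\nu(y)|\le L\big(|x-y|+\|\mu-\nu\|\big),\qquad \kappa_s(h(x,\cdot))\le L,\qquad \mathrm{Lip}(h_\mu-h_\nu)\le L\|\mu-\nu\|^{s-1}$$
for all $x,y,\mu,\nu$.

An example is $b(x,\mu)=-\nabla V(x)-\Xi(\nabla W*\mu(x))$, where $\nabla V$ is Lipschitz and both $\Xi$ and $\nabla W$ have bounded, $(s-1)$-Hölder derivatives. Taking $\Xi$ to be the identity gives the scheme of [19].

**Lemma 4.1.** *If $h$ is real-valued and $s$-regular with constant $L$, then $F(\mu)=\mu(h_\mu)$ satisfies $\tau_1(F)\le2L$ and $\kappa_s(F)\le2L$.*

*Proof.* The Lipschitz bound is immediate. With $\mu_t=(1-t)\mu+t\nu$,
$$F(\mu_t)-(1-t)F(\mu)-tF(\nu)=\mu_t\big(h_{\mu_t}-(1-t)h_\mu-th_\nu\big)-t(1-t)(\mu-\nu)(h_\mu-h_\nu).$$
Each term on the right is at most $Lt(1-t)\|\mu-\nu\|^s$ in absolute value. ∎

**Theorem 4.1.** *Let $b$ be $s$-regular and $\eta_0\in\mathcal P_p$. For every $n$ there is $C_n$, independent of $q$ and $N$, such that*
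$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\le C_n\Big(q\,\mathcal R_s(N)+(q-1)(q/N)^\beta\log N\Big). \tag{4.1}$$
*If $|\Theta_\mu(x)-\Theta_\nu(y)|\le c_1|x-y|+c_2\|\mu-\nu\|$ with $c_1+c_2<1$, then $C_n$ can be chosen independent of $n$.*

*Proof.* The last inequality always holds for some $c_1,c_2$, and coupling the Gaussian increments gives $\tau_1(\Phi)\le c_1+c_2$. By Minkowski's inequality and exchangeability, we can take $m_{k+1}=(c_1+c_2)m_k+C$.

For a 1-Lipschitz $f$, let $g$ be its convolution with $\mathcal N(0,2\delta I_d)$. Then $\Phi[\mu](f)=\mu(g\circ\Theta_\mu)$. The gradient of $g$ is bounded and Lipschitz, hence $(s-1)$-Hölder, uniformly in $f$. In particular,
$$|g((1-t)y+ty')-(1-t)g(y)-tg(y')|\le Ct(1-t)|y-y'|^s.$$
So $h_\mu=g\circ\Theta_\mu$ satisfies the first two conditions of $s$-regularity. The third follows from the identity $\nabla h_\mu=(\nabla\Theta_\mu)^{\mathsf T}\nabla g(\Theta_\mu)$, valid almost everywhere, in which both factors are bounded and $(s-1)$-Hölder in $\mu$.

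All these bounds are uniform in $f$, so Lemma 4.1 gives $\kappa_s(\Phi)<\infty$. Apply Theorem 2.1 and Corollary 3.1. ∎

## 5. Particle Filtering & Feynman–Kac Distribution Flows

Consider a selection–mutation flow whose potential may adapt to the current law:
$$\Phi_n[\mu](f)=\frac{\mu\big(G_\mu^{(n)}\,M^{(n)}f\big)}{\mu\big(G_\mu^{(n)}\big)}.$$

**Assumption 5.1.** Each $G^{(n)}$ is $s$-regular and bounded between two positive constants. Each Markov kernel $M^{(n)}$ is Lipschitz from $\mathbb R^d$ to $(\mathcal P_1,W_1)$ and satisfies $\sup_x\int|y|^p\,M^{(n)}(x,dy)<\infty$.

The last condition is stronger than the Lyapunov condition in [19, Section 5]. We use it to make $\Phi_n$ globally Lipschitz.

**Theorem 5.1.** *Under Assumption 5.1, with $\eta_0\in\mathcal P_p$, the bound (4.1) holds for every choice of kernels satisfying $\mu K_\mu^{(n)}=\Phi_n[\mu]$.*

*Proof.* The $p$-th moment of $\Phi_n[\mu]$ is bounded uniformly in $\mu$, which gives the moment condition.

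Drop the index $n$. For a 1-Lipschitz $f$ with $f(0)=0$, the function $Mf$ is bounded and Lipschitz, uniformly in $f$. Also
$$|G_\mu-G_\nu|\le C\min\{1,\|\mu-\nu\|\}\le C\|\mu-\nu\|^{s-1}.$$
It follows that $G_\mu Mf$ is $s$-regular, uniformly in $f$. By Lemma 4.1, the map $\mu\mapsto\big(\mu(G_\mu Mf),\mu(G_\mu)\big)$ has uniformly bounded $\tau_1$ and $\kappa_s$.

Its values lie in a fixed compact rectangle on which $(y,z)\mapsto y/z$ has a bounded Lipschitz gradient. Composing, as in (2.4), shows that $\tau_1(\Phi_n)$ and $\kappa_s(\Phi_n)$ are finite. Apply Theorem 2.1. ∎

## Appendix A. Auxiliary Results

### A.1 First-Order Expansion

*Proof of Lemma 2.1.* Fix $\mu$ and put $D_t(\nu)=t^{-1}\big(F(\mu+t(\nu-\mu))-F(\mu)\big)$. For $0<r<t\le1$, apply (2.2) with parameter $r/t$ to the segment from $\mu$ to $\mu+t(\nu-\mu)$. This gives
$$|D_r(\nu)-D_t(\nu)|\le\kappa\,t^{s-1}\|\nu-\mu\|^s.$$
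So $D=\lim_{t\downarrow0}D_t$ exists, and $|D(\nu)-D_1(\nu)|\le\kappa\|\nu-\mu\|^s$.

We have $\tau_1(D_t)\le\tau_1(F)$ and $\kappa_s(D_t)\le\kappa t^{s-1}$. Hence $D$ is affine and $\tau_1(F)$-Lipschitz. Thus $D(\nu)=\int D(\delta_x)\,\nu(dx)$ for finitely supported $\nu$, and by density for all $\nu\in\mathcal P_1$.

Since $D(\mu)=0$, the function $\varphi_\mu(x)=D(\delta_x)-D(\delta_0)$ satisfies (2.5). It is measurable, being a pointwise limit of continuous functions of $(\mu,x)$.

For (2.6), expand $F(\mu+v)$ at $\mu$, and expand both $F(\mu+v)$ and $F(\mu)$ at $\mu'$. This gives
$$|v(\varphi_\mu-\varphi_{\mu'})|\le\kappa\big(\|v\|^s+\|\mu+v-\mu'\|^s+\|\mu-\mu'\|^s\big).$$
Conclude with $(a+b)^s\le2(a^s+b^s)$. ∎

### A.2 Parametrization

*Proof of Lemma 2.2.* The case $\mu=\delta_0$ is trivial, so by scaling assume $M_p(\mu)=1$. We use the existence of a $1/d$-Hölder surjection $\Gamma:[0,1]\to[-1,1]^d$; see [16].

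For $x\in\mathbb R^d$, let $k(x)$ be the least integer $k\ge0$ with $|x|\le2^k$. Encode $x$ by the Borel function
$$x\mapsto2k(x)+\min\Gamma^{-1}\big(2^{-k(x)}x\big).$$
Let $Y$ be the quantile function of the image of $\mu$ under this code. When $Y(u)=2k+z$ with $z\in[0,1]$, set $T(u)=2^k\Gamma(z)$. Then $T$ maps Lebesgue measure to $\mu$.

We ignore null sets below. The sets $E_k=\{u:Y(u)\in[2k,2k+1]\}$ are consecutive intervals, and $|T|\le\sqrt d\,2^k$ on $E_k$. By Markov's inequality, $\bigcup_{l\ge k}E_l$ has length at most $2^{-(k-1)p}$. Fix $j$, put $k_*=\lceil j/p\rceil$, and divide $\mathcal D_j$ into three classes.

1. *The last interval $I$.* It contains every $E_k$ with $k>k_*$. By Hölder's inequality, its contribution to $A_j$ is at most $2^s\int_I|T|^s\le2^s2^{-j(1-s/p)}$.

2. *The other intervals that meet several $E_k$.* For each $k\le k_*$, at most one of them has $k$ as the largest index it meets. They contribute at most $C2^{-j}\sum_{k\le k_*}2^{ks}\le C2^{-j(1-s/p)}$.

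3. *The remaining intervals.* Each lies in a single $E_k$ with $k\le k_*$. For a given $k$ there are at most $2^j|E_k|$ of them, and the oscillations $o_I$ of $Y$ on them sum to at most $1$. Since $s\le d$, they contribute at most
$$C2^{ks-j}\sum_Io_I^{s/d}\le C2^{ks-j}\big(2^j|E_k|\big)^{1-s/d}\le C2^{-js/d}\,2^{kp\,(s/d-(1-s/p))}.$$

Summing the last bound over $k\le k_*$ proves the lemma. ∎

### A.3 Tensorization

*Proof of Lemma 2.3.* Write $X^i=X_n^i$. Let $i_1,\dots,i_N$ be independent uniform indices in $\{1,\dots,N\}$, independent of $X$, and put $Y^a=X^{i_a}$. Then $(Y^1,\dots,Y^q)$ has law $\mathbb E[(\eta_n^N)^{\otimes q}]$.

Among $i_1,\dots,i_q$, replace each repetition by a different unused index, using a rule that does not depend on $X$. By exchangeability, the resulting vector of particles has law $\eta_n^{N,q}$. The expected number of replacements is at most $q(q-1)/(2N)$, and each has expected cost at most $2m_n$. This proves the first bound.

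For the second bound we use a matching argument, as in [12]. Choose measurably a permutation $\sigma$ such that
$$\frac1N\sum_i|X^i-Y^{\sigma(i)}|=W_1\Big(\eta_n^N,\frac1N\sum_a\delta_{Y^a}\Big).$$
Let $\pi$ be an independent uniform permutation. Each of $\pi$ and $\sigma\pi$ is uniform and independent of $(X,Y)$. Hence $(X^{\pi(i)})_{i\le q}$ and $(Y^{\sigma\pi(i)})_{i\le q}$ form a coupling of the two laws in the lemma. Its expected cost is at most
$$q\,\mathbb EW_1\Big(\eta_n^N,\frac1N\sum_a\delta_{Y^a}\Big)\le Cq\,m_n\mathcal R_1(N),$$
by Proposition 2.1(i), applied conditionally on $X$, and Jensen's inequality. ∎
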